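\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\BB{{\mathbb B}}
\def\FF{{\mathcal F}}
\def\Prob{\mathsf{Prob}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bk{{\bf k}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}

\title{A short proof of the error estimate for witness functions\\ based on Hermite polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given noisy labels at points sampled from an unknown density $f$ on $\RR^q$, one wishes to recover $Ff$, where $F$ is the conditional mean of the label.
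Mhaskar, Cloninger, and Cheng proved that a kernel estimator built from Hermite polynomials does so uniformly on a cube, with high probability, at a rate governed by the local smoothness of $Ff$.
Their argument discretizes the cube by means of a Videnskii-type inequality.
We prove their theorem without any discretization.
The sampling error is the inner product of a deterministic vector with a single random vector that does not depend on the point of evaluation, and the length of each vector can be estimated in a few lines.
The proof is self-contained, gives absolute constants, removes the lower bound on the radius of the cube, and controls the sampling error on all of $\RR^q$ at once.
\end{abstract}

\section{Introduction}

A basic task in classification is to decide, from labeled samples, in which parts of the feature space one class dominates another.
Suppose that the points are drawn from a density $f$ on $\RR^q$, that the labels are $\pm1$, and that $F(\x)$ is the expected label at $\x$.
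The sign of $Ff$ then identifies the dominant class, and its size measures the dominance.
An empirical version of such a function is called a \textbf{witness function}, following the work of Gretton et al.\ \cite{gretton} on two sample tests.
To tell a real feature of a witness function from a fluctuation, one needs error estimates in the supremum norm.

Mhaskar, Cloninger, and Cheng \cite{mcc} constructed a witness function $\widehat F$ from a localized kernel $\Phi_n$ based on Hermite polynomials.
Their main theorem \cite[Theorem~3.1]{mcc} estimates $\widehat F-Ff$ uniformly on a cube.
The bias is controlled by the local smoothness norm appearing in the hypothesis, so the substance of the theorem is a uniform estimate of the sampling error $\widehat F-\EE\widehat F$.
In \cite{mcc}, Hoeffding's inequality is applied at each point of a finite norming set for the cube, using a bound on $\Phi_n$ taken from the localization estimates of \cite{chuimhaskar}.
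The norming set comes from a Videnskii-type inequality for weighted polynomials, which is proved by conformal mapping and the maximum modulus principle.

Related estimators have since been studied on manifolds \cite{direct}, in active clustering \cite{cautious}, and on general metric measure spaces \cite{massive}.
The framework of \cite{massive} includes the Hermite case, and is based on a Gaussian bound for the heat kernel, an essential compactness property, and a global Bernstein inequality.
With such global tools one can avoid the Videnskii inequality, by using a norming set for the whole space as in \cite[Corollary~2.1]{mcc}.
This is the shortest route that we know with the methods of these papers.
It still needs the Mhaskar--Rakhmanov--Saff identity (or a similar range inequality), the Bernstein inequality for weighted polynomials, and a covering argument, all in addition to the kernel bound and Hoeffding's inequality.

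In this paper, we use instead the fact that $\Phi_n$, although it changes sign, is \textbf{positive semi-definite}.
Thus $\Phi_n(\x,\y)=\bv(\x)\cdot\bv(\y)$ for a vector valued function $\bv$, and
$$
\widehat F(\x)-\EE\widehat F(\x)=\bv(\x)\cdot\overline X,
$$
where $\overline X$ is an average of independent, bounded, mean zero vectors that \textbf{do not depend on $\x$}.
The Cauchy--Schwarz inequality then takes care of the supremum.
This has the following consequences.
\begin{enumerate}
\item There is no norming set and no union bound. No Videnskii, Bernstein, or range inequality is used, and neither is the localization of the kernel.
\item The two remaining ingredients are a bound on $|\bv(\x)|$ and a tail bound for $|\overline X|$. Both are proved in full below. The only facts quoted about Hermite polynomials are orthonormality, the recurrence relation, and the formula for the derivative.
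\item The constants are explicit and independent of the dimension and the filter, and the radius of the cube is unrestricted.
\end{enumerate}

The individual tools are known.
Reducing a supremum to the norm of one Hilbert space valued average is the standard device in the theory of kernel mean embeddings \cite{altun, gretton}.
The tail bound is a special case of an inequality of Pinelis \cite{pinelis}, from whom we also take the use of the hyperbolic cosine.
Our proof of it combines Hoeffding's chord argument \cite{hoeffding} with the convexity of $s\mapsto\cosh\sqrt s$, which is used for a similar purpose in \cite[Lemma~C.1]{alloc}.
The bound on $|\bv(\x)|$ is, up to its constant, a classical estimate for Christoffel functions (see \cite{mhasbk}).
We derive it from a telescoping identity familiar in random matrix theory \cite{ht}.
Our contribution is to show that these elementary facts give the whole theorem of \cite{mcc}; we are not aware of an earlier proof of that theorem along these lines.

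Section~\ref{backsect} fixes the notation.
The theorem is stated in Section~\ref{recoverysect}, together with the global estimate behind it, and the proofs are in Section~\ref{pfsect}.

\section{Background and notation}\label{backsect}

\subsection{Hermite polynomials}

Let $h_k$, $k\in\ZZ_+$, be the polynomials with positive leading coefficients that are orthonormal on $\RR$ for the weight $\exp(-x^2)$, and put $h_{-1}=0$.
They satisfy \cite[Section~5.5]{szego}
$$
h_k'=\sqrt{2k}\,h_{k-1},\qquad xh_k(x)=\sqrt{\frac{k+1}{2}}\,h_{k+1}(x)+\sqrt{\frac k2}\,h_{k-1}(x).
$$
Hence the Hermite functions $\psi_k(x)=h_k(x)\exp(-x^2/2)$ have norm $1$ in $L^2(\RR)$, vanish at $\pm\infty$, and obey
\begin{equation}\label{ladder}
\psi_k'=\sqrt{\frac k2}\,\psi_{k-1}-\sqrt{\frac{k+1}{2}}\,\psi_{k+1}.
\end{equation}
For $\bk\in\ZZ_+^q$ and $\x\in\RR^q$, we write $\psi_\bk(\x)=\prod_{i=1}^q\psi_{k_i}(x_i)$ and $|\bk|_1=k_1+\cdots+k_q$.
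The Euclidean norm in any dimension is denoted by $|\cdot|$.

As in \cite{mcc}, we fix a smooth filter $H:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
For real $n>0$, the kernel is
\begin{equation}\label{kerndef}
\Phi_n(\x,\y)=\sum_{|\bk|_1<n^2}H\left(\frac{\sqrt{|\bk|_1}}{n}\right)\psi_\bk(\x)\psi_\bk(\y),\qquad \x,\y\in\RR^q.
\end{equation}

\subsection{Function approximation}\label{approxsect}

Let $\BB(\x_0,r)$ be the cube $\x_0+[-r,r]^q$.
The norm of $L^\infty(A)$ is written $\|\cdot\|_{\infty,A}$, with $A$ omitted when $A=\RR^q$.
For $g\in L^\infty(\RR^q)$ and $n>0$, set
$$
\sigma_n(g)(\x)=\int_{\RR^q}\Phi_n(\x,\y)g(\y)\,d\y.
$$
For $\gamma,r>0$, the local smoothness norm used in \cite{mcc} is
\begin{equation}\label{locnorm}
\|g\|_{\infty,\gamma,\x_0,r}=\|g\|_\infty+\sup_{n>0}n^\gamma\|g-\sigma_n(g)\|_{\infty,\BB(\x_0,r)}.
\end{equation}
By this definition alone,
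\begin{equation}\label{bias}
\|g-\sigma_n(g)\|_{\infty,\BB(\x_0,r)}\le n^{-\gamma}\|g\|_{\infty,\gamma,\x_0,r},\qquad n>0.
\end{equation}
The theorem in \cite{mcc} assumes both that the target function lies in a local smoothness class $W_{\infty,\gamma}(\x_0)$ and that $r$ is a radius for which its norm \eqref{locnorm} is finite.
We use only the second assumption.
In particular, the characterization of $W_{\infty,\gamma}(\x_0)$ in \cite[Theorem~2.1]{mcc} is not needed.

\section{Recovery of measures}\label{recoverysect}

Throughout, $\tau$ is a probability distribution on $\RR^q\times\Omega$, where $\Omega$ is a sample space that models the noise.
The label at $(\y,\epsilon)$ is $\FF(\y,\epsilon)$, where $\FF$ is a real measurable function with $0<\|\FF\|_\infty:=\sup|\FF|<\infty$.
(The case $\FF\equiv0$ has to be excluded in \cite{mcc} as well, since all errors and all thresholds are then $0$.)
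Given $M\ge1$ independent samples $(\y_j,\epsilon_j)$ from $\tau$, the witness function is
\begin{equation}\label{estimator}
\widehat F(\x)=\frac1M\sum_{j=1}^M\FF(\y_j,\epsilon_j)\Phi_n(\x,\y_j),\qquad \x\in\RR^q.
\end{equation}
Let $F(\y)=\EE_\tau(\FF(\y,\epsilon)\,|\,\y)$.
If the marginal distribution of $\y$ has a density $f$, then conditioning on $\y_j$ gives
\begin{equation}\label{mean}
\EE\widehat F(\x)=\int_{\RR^q}\Phi_n(\x,\y)F(\y)f(\y)\,d\y=\sigma_n(Ff)(\x).
\end{equation}
We write $\mathcal W$ for the Lambert function, the inverse of $w\mapsto we^w$ on $(0,\infty)$.

The following is \cite[Theorem~3.1]{mcc}, with the unspecified constants there given the values $c_2=c_4=\sqrt8$, $c_3=2$, $C_1=1$, and with the condition $r\ge c_1/n^2$ removed.

\begin{theorem}\label{maintheo}
Suppose that the marginal distribution of $\y$ has a density $f$ with respect to the Lebesgue measure.
Let $\x_0\in\RR^q$ and $\gamma,\delta,r>0$, and assume that $\|Ff\|_{\infty,\gamma,\x_0,r}<\infty$.
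Put $B=2r^q\exp(q/r)/\delta$ and $\Gamma=(2q+2\gamma)/(5q)$.\\
{\rm (a)} For every $M\ge1$ and $n\ge1$,
\begin{equation}\label{masterest}
\Prob_\tau\left(\|\widehat F-Ff\|_{\infty,\BB(\x_0,r)}\ge\sqrt8\,\|\FF\|_\infty n^q\sqrt{\frac{\log(Bn^{5q})}{M}}+n^{-\gamma}\|Ff\|_{\infty,\gamma,\x_0,r}\right)\le\delta(r/n)^q.
\end{equation}
{\rm (b)} For every $M\ge1$, the choice
\begin{equation}\label{nchoice}
n=B^{-1/(5q)}\exp\left(\frac{\mathcal W(\Gamma B^\Gamma M)}{2q+2\gamma}\right)
\end{equation}
gives
\begin{equation}\label{rateest}
\Prob_\tau\left(\|\widehat F-Ff\|_{\infty,\BB(\x_0,r)}\ge\sqrt8\,\frac{\|\FF\|_\infty+\|Ff\|_{\infty,\gamma,\x_0,r}}{n^\gamma}\right)\le\delta(r/n)^q.
\end{equation}
This choice satisfies $n=(1+o(1))(\Gamma M/\log M)^{1/(2q+2\gamma)}$ as $M\to\infty$.
\end{theorem}

The probability estimates are understood to be vacuous when $\delta(r/n)^q\ge1$.
Otherwise the logarithm in \eqref{masterest} is positive, as the proof shows.
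We deduce Theorem~\ref{maintheo} from an estimate of the sampling error on the whole space, which requires neither a density nor any smoothness.

\begin{theorem}\label{globaltheo}
For every $M\ge1$, $n\ge1$, and $0<\eta<1$,
\begin{equation}\label{globalest}
\Prob_\tau\left(\sup_{\x\in\RR^q}\left|\widehat F(\x)-\EE\widehat F(\x)\right|\ge\sqrt8\,\|\FF\|_\infty n^q\sqrt{\frac{\log(2/\eta)}{M}}\right)\le\eta.
\end{equation}
\end{theorem}

\begin{rem}
{\rm
The exceptional event in \eqref{globalest} does not involve $\x_0$, $r$, or $\gamma$.
For a given $n$, it therefore serves for all cubes simultaneously, each with its own smoothness in \eqref{bias}.
The summation of failure probabilities over a partition in \cite[Remark~3.2]{mcc} becomes unnecessary.
\qed}
\end{rem}

\begin{rem}
{\rm
At a fixed confidence level, the factor $\log M$ can be removed from the rate.
In the setting of Theorem~\ref{maintheo}, let $0<\eta<1$, $M\ge\log(2/\eta)$, and $n=(M/\log(2/\eta))^{1/(2q+2\gamma)}$.
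By \eqref{globalest}, \eqref{mean}, and \eqref{bias}, we have with probability at least $1-\eta$
$$
\|\widehat F-Ff\|_{\infty,\BB(\x_0,r)}\le\left(\sqrt8\,\|\FF\|_\infty+\|Ff\|_{\infty,\gamma,\x_0,r}\right)\left(\frac{\log(2/\eta)}{M}\right)^{\gamma/(2q+2\gamma)}.
$$
The exponent is the one in \cite{mcc}. We make no claim that it is optimal.
\qed}
\end{rem}

\section{Proofs}\label{pfsect}

We write the sampling error as an inner product and estimate the two factors separately.
The deterministic factor is treated in Section~\ref{squaresect} and the random factor in Section~\ref{probsect}.
They are combined in Section~\ref{mainpfsect}.

\subsection{Sums of squares of Hermite functions}\label{squaresect}

\begin{lemma}\label{squarelemma}
For $n\ge1$ and $\x\in\RR^q$, we have $\displaystyle\sum_{|\bk|_1<n^2}\psi_\bk(\x)^2\le n^q$.
\end{lemma}

\begin{Proof}
Let $m=\lceil n^2\rceil\le2n^2$ and $K=\sum_{k=0}^{m-1}\psi_k^2$.
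By \eqref{ladder},
$$
(\psi_k^2)'=\sqrt{2k}\,\psi_{k-1}\psi_k-\sqrt{2(k+1)}\,\psi_k\psi_{k+1},
$$
and the sum over $k$ telescopes to $K'=-\sqrt{2m}\,\psi_{m-1}\psi_m$.
Since $K$ vanishes at $\pm\infty$, the Cauchy--Schwarz inequality gives
$$
2K(x)=\int_{-\infty}^xK'-\int_x^\infty K'\le\sqrt{2m}\int_\RR|\psi_{m-1}\psi_m|\le\sqrt{2m}\le2n.
$$
If $|\bk|_1<n^2$, then every $k_i\le m-1$.
So the sum in the lemma is at most $K(x_1)\cdots K(x_q)\le n^q$.
\end{Proof}

\subsection{Probabilistic estimates}\label{probsect}

The next proposition is Hoeffding's inequality for vectors \cite{pinelis}.
What matters is that the bound does not depend on the dimension.

\begin{prop}\label{vectorprop}
Let $b>0$, and let $X_1,\ldots,X_M$ be independent random vectors in a Euclidean space, with $\EE X_j=0$ and $|X_j|\le b$.
Then for $0<\eta<1$,
\begin{equation}\label{vectorest}
\Prob\left(\Big|\frac1M\sum_{j=1}^MX_j\Big|\ge b\sqrt{\frac{2\log(2/\eta)}{M}}\right)\le\eta.
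\end{equation}
\end{prop}

\begin{Proof}
Fix $\lambda>0$ and a vector $\bu=a{\bf e}$, where $a\ge0$ and $|{\bf e}|=1$.
The random variable $\theta={\bf e}\cdot X_j/b$ lies in $[-1,1]$ and has mean $0$, and
$$
|\bu+X_j|^2\le a^2+2ab\theta+b^2=\frac{1+\theta}{2}(a+b)^2+\frac{1-\theta}{2}(a-b)^2.
$$
The function $s\mapsto\cosh(\lambda\sqrt s)=\sum_{\ell\ge0}\lambda^{2\ell}s^\ell/(2\ell)!$ is increasing and convex on $[0,\infty)$.
Applying it and taking expectations, we get
$$
\EE\cosh(\lambda|\bu+X_j|)\le\frac{\cosh(\lambda(a+b))+\cosh(\lambda(a-b))}{2}=\cosh(\lambda|\bu|)\cosh(\lambda b).
$$
Let $S_0=0$ and $S_j=X_1+\cdots+X_j$.
By independence, we may condition on $S_{j-1}$ and use this estimate with $\bu=S_{j-1}$.
Induction on $j$ then yields
$$
\EE\cosh(\lambda|S_M|)\le(\cosh(\lambda b))^M\le\exp(M\lambda^2b^2/2).
$$
By Markov's inequality, $\Prob(|S_M|\ge t)\le2\exp(M\lambda^2b^2/2-\lambda t)$ for $t>0$.
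The choices $t=b\sqrt{2M\log(2/\eta)}$ and $\lambda=t/(Mb^2)$ give \eqref{vectorest}.
\end{Proof}

\subsection{Proofs of Theorems~\ref{globaltheo} and~\ref{maintheo}}\label{mainpfsect}

\noindent\textsc{Proof of Theorem~\ref{globaltheo}.}
Consider the finite dimensional vector
$$
\bv(\x)=\left(H\big(\sqrt{|\bk|_1}/n\big)^{1/2}\,\psi_\bk(\x)\right)_{|\bk|_1<n^2}.
$$
Then $\Phi_n(\x,\y)=\bv(\x)\cdot\bv(\y)$.
Since $0\le H\le1$, Lemma~\ref{squarelemma} shows that $|\bv(\x)|\le n^{q/2}$ for all $\x$.
Consequently, the independent, mean zero vectors
$$
X_j=\FF(\y_j,\epsilon_j)\bv(\y_j)-\EE_\tau\big(\FF(\y,\epsilon)\bv(\y)\big)
$$
satisfy $|X_j|\le b:=2\|\FF\|_\infty n^{q/2}$.
For every $\x\in\RR^q$,
$$
\left|\widehat F(\x)-\EE\widehat F(\x)\right|=\Big|\bv(\x)\cdot\frac1M\sum_{j=1}^MX_j\Big|\le n^{q/2}\,\Big|\frac1M\sum_{j=1}^MX_j\Big|.
$$
The right hand side does not depend on $\x$, so \eqref{globalest} follows from Proposition~\ref{vectorprop}.
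\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
(a) Let $\eta=\delta(r/n)^q$; we may assume that $\eta<1$.
By \eqref{mean} and \eqref{bias},
\begin{equation}\label{split}
\|\widehat F-Ff\|_{\infty,\BB(\x_0,r)}\le\sup_{\x\in\RR^q}\left|\widehat F(\x)-\EE\widehat F(\x)\right|+n^{-\gamma}\|Ff\|_{\infty,\gamma,\x_0,r}.
\end{equation}
The inequality $e^t\ge et$ with $t=1/(2r)$ gives $r^2e^{1/r}\ge e^2/4>1$.
Therefore,
$$
Bn^{5q}=\frac2\eta\left(r^2e^{1/r}\right)^qn^{4q}\ge\frac2\eta.
$$
Together with \eqref{split}, this shows that the event in \eqref{masterest} is contained in the event in \eqref{globalest}, whose probability is at most $\eta$.

(b) As in \cite{mcc}, the choice \eqref{nchoice} balances the two terms in \eqref{masterest}.
Indeed, let $w=\mathcal W(\Gamma B^\Gamma M)$, so that $we^w=\Gamma B^\Gamma M$. Then
\begin{equation}\label{balance}
\log(Bn^{5q})=\frac w\Gamma,\qquad n^{2q+2\gamma}=B^{-\Gamma}e^w=\frac{\Gamma M}{w},
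\end{equation}
and hence $n^q\sqrt{\log(Bn^{5q})/M}=n^{-\gamma}$.
If $n\ge1$, then \eqref{rateest} follows from part (a).
If $n<1$, only the term $\bk={\bf 0}$ occurs in \eqref{kerndef}, so that $|\Phi_n|\le\pi^{-q/2}<1$.
In that case $\|\widehat F-Ff\|_\infty\le\|\FF\|_\infty+\|Ff\|_\infty$, and the event in \eqref{rateest} is empty.
Finally, $w+\log w=\log M+\log(\Gamma B^\Gamma)$ implies that $w/\log M\to1$ as $M\to\infty$, and the asymptotic formula for $n$ follows from \eqref{balance}.
\qed

\end{document}
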